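# A trade-off between accuracy and tolerance of measurement errors for least squares logistic networks with data-dependent weight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares regression by logistic neural networks with bounded weights, when the covariates carry measurement errors of average size at most $\delta$. Let $R_n(\delta)$ be the largest expected $L_2$ error over bounded distributions, with arbitrary design, whose regression function lies in Barron's class. For dimension $d\ge2$ and $1/n\le\delta\le1$ we prove that, up to constant factors, $R_n(\delta)$ is at least $\min\{1,\delta/\sqrt{R_n(0)}\}$ and at least $\delta^{2/3}$. For one hidden layer this holds for every data-dependent choice of the width and the weight bounds. It holds at every depth if the weight bounds after the first layer are at least 8. The resulting trade-off is exact up to constants for $\delta\ge n^{-3/4}$ and for prescribed error-free risks of order at least $n^{-1/2}$. In particular, the data-dependent choice of the weight bound which Kohler and Mehnert asked for does not exist in their distribution-free setting. For their sample splitting estimate we prove nearly the same trade-off with normal noise in every dimension, including $d=1$.

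*AMS classification:* Primary 62G08; secondary 62G35, 68T07.

*Key words and phrases:* adaptation, least squares estimates, lower bounds, measurement error, neural networks, weight bounds.

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with regression function $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ of $m$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\mathbf P_X$ (cf. Györfi et al. (2002)). If the covariates are measured inexactly, $m_n$ has to be computed from
$$\bar{\mathcal D}_n=\{(\bar X_1,Y_1),\dots,(\bar X_n,Y_n)\}.$$
The classical theory uses a model for $\bar X_i-X_i$ to remove these errors, see, e.g., Fan and Truong (1993). Kohler and Mehnert (2009) use no such model and work with the condition
$$\mathbf E\Big\{\frac1n\sum_{i=1}^n\|X_i-\bar X_i\|_2\Big\}\le\delta. \tag{1}$$
They fit a logistic network with one hidden layer by least squares and bound the norms of its inner weight vectors by a parameter $\alpha$. For $m$ in the class of Barron (1993), their Theorem 1 bounds the expected $L_2$ error, up to logarithmic factors, by
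$$n^{-1/2}+\alpha^{-2}+\alpha\cdot\delta. \tag{2}$$
With $\alpha$ of order $n^{1/4}$ they obtain the rate $n^{-1/2}$ as long as $\delta$ is of order at most $n^{-3/4}$. If $\delta$ is larger and known, $\alpha=\delta^{-1/3}$ gives the rate $\delta^{2/3}$. Their Remark 2 poses the problem of choosing $\alpha$ from the data so that the best rate for the actual size of the errors is achieved.

In this article we show that, without assumptions on the design, no such choice exists. Let $d\ge2$, and let the weight bounds and the number of neurons be selected from the data by any rule. If the worst-case risk without measurement errors is $r$, then the worst-case risk under (1), with $1/n\le\delta\le1$, is at least a constant times
$$\delta^{2/3}+\min\{1,\delta/\sqrt r\}. \tag{3}$$
For $\delta\ge n^{-3/4}$ and $r$ of order at least $n^{-1/2}$, a deterministic $\alpha$ attains (3). So in this range the data are of no help in balancing the last two terms of (2). Moreover, the exponent $3/4$ cannot be lowered, even if the parameters are chosen with knowledge of the distribution. Additional hidden layers, with weight bounds of at least 8, change none of this.

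Lower bounds under perturbations of the type (1) are known for location estimation, linear regression and pointwise density estimation, see Chao and Dobriban (2023) and the literature cited there. Those bounds apply to all estimates, whereas (3) does not (cf. Remark 3). For ReLU networks, norm constraints are known to limit approximation, see Huster, Chiang and Chadha (2018), Neumayer et al. (2022) and Jiao, Wang and Yang (2023). Shi et al. (2026) avoid this limitation for sufficiently smooth functions by changing the norm. Lower bounds on approximation errors say that an accurate estimate needs large weights. They do not say that it is actually sensitive to its input, which is what we have to show. Such sensitivity is known for estimates which fit the data below the noise level, see Bubeck and Sellke (2023) and Peng and Yang (2026). Our bounds hold for every degree of regularization.

The idea of the proof is the following. The regression function oscillates in the first coordinate, and in the observed data the second coordinate is a tiny multiple of the response. A network may use the second coordinate, and then it is steep. Or it may follow the oscillation. But any class of networks rich enough for this can also fit all the data exactly through the second coordinate, including one outlier, and then the least squares estimate is steep at the outlier. Features which are predictive but not robust go back to Tsipras et al. (2018) and Ilyas et al. (2019), and Nakkiran (2019) gave trade-offs between accuracy and robustness which are caused by the class of predictors. Inequalities which deduce a large risk in one model from a small risk in another are familiar from Brown and Low (1996).

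### 1.1 Notation

The components of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, its Euclidean norm is $\|x\|_2$, and $e_1$ is the first unit vector. We write $I_A$ for the indicator of $A$, $\Delta_x$ for the point mass at $x$, and $\|f\|_\mu=(\int f^2d\mu)^{1/2}$. Unless stated otherwise, $K,K_1,K_2,\dots$ are positive constants depending only on $d$ and on the constant $C$ of Section 3. The value of $K$ may change from line to line.

### 1.2 Outline

Section 2 describes the estimates covered by our bounds. The results are stated in Section 3. The lower bounds are proved in Section 4 and the matching upper bound in the appendix.

## 2 Definition of the tuned least squares estimates

Let $\sigma(u)=1/(1+e^{-u})$. This function is convex on $(-\infty,0]$ and concave on $[0,\infty)$, and it satisfies $0<\sigma'\le\sigma'(0)=1/4$ and $|\sigma''|\le1/4$.

For $\theta=(L,k_1,\dots,k_L,\alpha,\beta_1,\dots,\beta_L)$ put $k_{L+1}=1$. Let $\mathcal N_\theta$ consist of all functions $f=g_{L,1}$, where
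$$g_{0,j}(x)=a_j^Tx+b_j\qquad(1\le j\le k_1),$$
$$g_{l,j}=\sum_{i=1}^{k_l}c_{l,j,i}\,\sigma(g_{l-1,i})+c_{l,j,0}\qquad(1\le l\le L,\ 1\le j\le k_{l+1}),$$
and the weights satisfy
$$\|a_j\|_2\le\alpha,\qquad\sum_{i=1}^{k_l}|c_{l,j,i}|\le\beta_l\quad(l<L),\qquad\sum_{i=0}^{k_L}|c_{L,1,i}|\le\beta_L .$$
For $L=1$ we write $\mathcal N_{k,\alpha,\beta}$. These are the classes of Kohler and Mehnert, with the output bias counted in the last constraint so that $\|f\|_\infty\le\beta$, as their proofs require. Our lower bounds and their proofs are unchanged if this bias is left free.

We call $\theta$ *admissible* if $\alpha\ge0$ and either $L=1$ and $\beta_1\ge0$, or $L\ge2$ and $\beta_1,\dots,\beta_L\ge8$. Let $\mathcal L_n=\mathcal L_n(\bar{\mathcal D}_n)$ be the set of all functions which, for some admissible $\theta$ and some $n/2\le n_l\le n$, minimize
$$\sum_{i=1}^{n_l}|f(\bar X_i)-Y_i|^2 \tag{4}$$
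over $f\in\mathcal N_\theta$. A *tuned least squares estimate* is any estimate $m_n$ with $m_n\in\mathcal L_n$ for every sample. So the depth, the widths, the weight bounds and the choice among several minimizers may all depend on the whole sample.

A special case are the *sample splitting estimates*. Here $\alpha$ and $\beta$ are chosen from the data in any way. For each $k\in\{1,\dots,n\}$ one takes a minimizer of (4) over $\mathcal N_{k,\alpha,\beta}$ with $n_l=\lceil n/2\rceil$. Among these $n$ functions, $m_n$ is one with the smallest sum of squares on the remaining observations. The estimate of Kohler and Mehnert is of this form, with deterministic $\alpha$ and with $\beta$ proportional to $\log n$. As usual, we assume that the minimizers used by an estimate exist and are selected measurably.

## 3 Main results

Fix $C>0$. Barron's class $\mathcal F_C$ consists of the integrable functions $f:\mathbb R^d\to\mathbb R$ with integrable Fourier transform $\tilde F$ such that
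$$f(x)=(2\pi)^{-d/2}\int e^{i\omega^Tx}\tilde F(\omega)\,d\omega\quad(x\in\mathbb R^d),\qquad\int\|\omega\|_2\,|\tilde F(\omega)|\,d\omega\le C .$$
For an estimate $m_n$ put
$$R_n(m_n,\delta)=\sup\ \mathbf E\int|m_n-m|^2\,d\mathbf P_X .$$
The supremum is taken over all distributions with $X\in[0,1]^d$, $|Y|\le1$, $m\in\mathcal F_C$ and $\|m\|_\infty\le1$, and over all $[0,1]^d$-valued $\bar X_1,\dots,\bar X_n$ satisfying (1). It is nondecreasing in $\delta$.

**Theorem 1** *Let $d\ge2$. There is $K_1>0$ such that the following holds for all $n\ge2$ and $1/n\le\delta\le1$.*

*a) Every tuned least squares estimate satisfies*
$$R_n(m_n,\delta)\ \ge\ K_1\cdot\min\Big\{1,\ \frac{\delta}{\sqrt{R_n(m_n,0)}}\Big\}.$$

*b) There are a distribution and measurement errors as in the definition of $R_n(\cdot,\delta)$, with $Y=m(X)$, such that on an event of probability at least $1-e^{-n\delta/4}$*
$$\int|f-m|^2\,d\mathbf P_X\ \ge\ K_1\cdot\delta^{2/3}\qquad\text{for all }f\in\mathcal L_n .$$

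**Remark 1.** In all our examples the triples $(X_i,\bar X_i,Y_i)$ are independent and identically distributed, so the independence assumption of Kohler and Mehnert holds. Theorem 1 also covers penalized least squares with one hidden layer, for any data-dependent penalty which is a nondecreasing function of the number of neurons, of $\max_j\|a_j\|_2$ and of $\sum_i|c_{1,1,i}|$. Indeed, a penalized minimizer minimizes (4) over the class determined by its own values of these three quantities.

The next result is a version of (2) without logarithmic factors. We need it only to show that Theorem 1 is sharp.

**Theorem 2** *Let $d\ge1$, $\alpha\ge1$ and $\beta=1+3C\sqrt d$. Let $m_{n,\alpha}$ minimize (4) over $\mathcal N_{n,\alpha,\beta}$ with $n_l=n$. Then for all $\delta\ge0$*
$$R_n(m_{n,\alpha},\delta)\le K_2\cdot\big(n^{-1/2}+\alpha^{-2}+\min\{1,\alpha\delta\}\big).$$

**Corollary 1** *Let $d\ge2$, $n\ge2$, $n^{-3/4}\le\delta\le1$ and $r\ge2K_2n^{-1/2}$. Let $R_n^*(r,\delta)$ be the infimum of $R_n(m_n,\delta)$ over all tuned least squares estimates with $R_n(m_n,0)\le r$. Then*
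$$K_3^{-1}\ \le\ \frac{R_n^*(r,\delta)}{\delta^{2/3}+\min\{1,\delta/\sqrt r\}}\ \le\ K_3 .$$

**Proof.** The two parts of Theorem 1 give the lower bound, since $n\delta\ge1$. For the upper bound apply Theorem 2 with $\alpha=\max\{\delta^{-1/3},\sqrt{2K_2/r}\}$. Then $R_n(m_{n,\alpha},0)\le r$. Both $n^{-1/2}$ and $\alpha^{-2}$ are at most $\delta^{2/3}$, and $\alpha\delta\le\delta^{2/3}+\sqrt{2K_2}\,\delta/\sqrt r$. $\square$

**Remark 2.** For $d\ge2$, Theorem 1 has three consequences for tuned least squares estimates.

(i) By part b), the rate $n^{-1/2}$ requires $\delta\le n^{-3/4}$, both up to logarithmic factors. So the exponent in condition (12) of Kohler and Mehnert is optimal for every tuning.

(ii) An estimate which has their rate $\sqrt{\log(n)^5/n}$ at $\delta=0$ has risk at least of order $\min\{1,n^{1/4}\log(n)^{-5/4}\delta\}$ for $1/n\le\delta\le1$. Their fixed choice of $\alpha$ already gives the error term $n^{1/4}\log(n)^2\delta$.

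(iii) No sequence of such estimates satisfies $R_n(m_n,\delta_n)\to0$ for all sequences $\delta_n\to0$. For if $R_n(m_n,0)\to0$, then $\delta_n=\max\{1/n,\sqrt{R_n(m_n,0)}\}$ gives $R_n(m_n,\delta_n)\ge K_1$ for large $n$.

The example behind Theorem 1 needs two coordinates and has almost no noise. For sample splitting estimates, a different example removes both features at an arbitrarily small cost in the exponent. Define $R_n^G$ like $R_n$, but replace $|Y|\le1$ by $Y=m(X)+\epsilon$, where $\epsilon$ is standard normal and independent of $X$.

**Theorem 3** *Let $d\ge1$ and let $p\ge2$ be an integer. There are $\beta_0,n_0,K_4>0$, depending only on $p$, $d$ and $C$, such that for $n\ge n_0$ and $0<\delta\le1$ every sample splitting estimate with data-dependent $\alpha\ge0$ and $\beta\ge\beta_0$ satisfies*
$$R_n^G(m_n,\delta)\ \ge\ K_4\cdot\min\Big\{1,\ \delta\cdot\big(R_n^G(m_n,0)+1/n\big)^{-\frac12+\frac1{2p}}\Big\}.$$

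**Remark 3.** These are worst-case bounds for least squares under weight bounds. The examples depend on $n$ and $\delta$ and have discrete designs. Both the type of estimate and the freedom of the design matter.

First, let $\tilde m_n$ minimize the mean squared residual up to $1/n$ over $\{f\in\mathcal F_C:\|f\|_\infty\le1\}$. These functions are Lipschitz continuous with constant $C$, and the proof of Theorem 2 gives $R_n(\tilde m_n,\delta)\le K(n^{-1/2}+\delta)$.

Second, suppose that $X$ has a density on $[0,1]^d$ which lies between two positive constants. Choose $\hat\alpha\in\{1,\dots,n\}$ to minimize $\|m_{n,\alpha}-\tilde m_n\|$, where the norm is that of $L_2([0,1]^d)$. Then
$$\|m_{n,\hat\alpha}-m\|\le\|m_{n,\alpha}-m\|+2\|\tilde m_n-m\|\qquad(\alpha\in\{1,\dots,n\}).$$
Hence $m_{n,\hat\alpha}$ achieves the rate $n^{-1/2}+\delta^{2/3}$ for all $\delta\le1$ simultaneously. So Theorem 1 a) fails if only such designs are allowed.

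## 4 Proofs

For admissible $\theta$ with $\beta_L>0$ put
$$\lambda_l=\alpha\prod_{i=1}^l\frac{\beta_i}4\quad(0\le l\le L),\qquad\lambda=\lambda_L .$$
Since $\lambda_l\ge2\lambda_{l-1}$ for $1\le l<L$, we have
$$\sum_{l=0}^{L-1}\lambda_l\le2\lambda_{L-1}=\frac{8\lambda}{\beta_L}. \tag{5}$$
Our first lemma bounds second derivatives independently of the depth. Its first inequality is a logistic counterpart of Theorem 1 in Huster, Chiang and Chadha (2018), which treats ReLU networks. See also Nakhleh and Nowak (2026).

**Lemma 1** *Let $\theta$ be admissible with $\beta_L>0$. Let $f\in\mathcal N_\theta$ and $g(u)=f(x+ue)$, where $x,e\in\mathbb R^d$ and $\|e\|_2=1$. Then*
$$\int_0^1|g''(u)|\,du\le2\lambda\qquad\text{and}\qquad\|g''\|_\infty\le\frac{8\lambda^2}{\beta_L}.$$

**Proof.** We regard all $g_{l,j}$ as functions of $u$. They are real analytic. From $(\sigma\circ\phi)''=\sigma''(\phi)(\phi')^2+\sigma'(\phi)\phi''$ we get by induction
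$$|g_{l,j}'|\le\lambda_l\qquad\text{and}\qquad|g_{l,j}''|\le\lambda_l\sum_{i<l}\lambda_i .$$
Together with (5) this proves the second inequality.

For real analytic $\phi$ and $B=[a,b]$ put
$$V_B(\phi)=|\phi'(a)|+|\phi'(b)|+\int_a^b|\phi''(u)|\,du .$$
This is the total variation of $\phi'\cdot I_B$ on $\mathbb R$. It is a seminorm in $\phi$, it vanishes for constant $\phi$, and it is nondecreasing in $B$. We claim that
$$V_B(\sigma\circ\phi)\le V_B(\phi)/4. \tag{6}$$
For nonconstant $\phi$, cut $B$ at the finitely many zeros of $\phi'$. Both sides of (6) are additive under these cuts, so we may assume that $\phi$ is monotone on $B$. As $\sigma'$ is unimodal, each set $B_s=\{u\in B:\sigma'(\phi(u))\ge s\}$ is then a compact interval or empty. Moreover,
$$(\sigma\circ\phi)'\cdot I_B=\int_0^{1/4}\phi'\cdot I_{B_s}\,ds .$$
Every integrand has total variation at most $V_B(\phi)$, which gives (6). Since $V_{[0,1]}(g_{0,j})\le2\alpha$, induction yields $V_{[0,1]}(g_{l,j})\le2\lambda_l$. $\square$

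The second lemma shows that one neuron per layer suffices to reproduce a linear function exactly on three parallel hyperplanes.

**Lemma 2** *Let $d\ge2$, $0<\eta<h$ and $\Lambda>0$. Let $\theta$ be admissible with $\lambda\ge2\Lambda$ and $\beta_L\ge128\Lambda h$. Then some $f^*\in\mathcal N_\theta$ satisfies $f^*(x)=\Lambda x^{(2)}$ whenever $x^{(2)}\in\{0,\eta,h\}$.*

**Proof.** By decreasing $\alpha$ we may assume $\lambda=2\Lambda$. Then (5) gives $h\sum_{l<L}\lambda_l\le1/8$.

Let $s>0$. On $[0,h]$ the function $y\mapsto\sigma(sy+b)$ is convex for $b=-sh$ and concave for $b=0$. So for some $b=b(s)\in[-sh,0]$ its second divided difference at $0,\eta,h$ vanishes. This means that
$$\sigma(sy+b(s))-\sigma(b(s))=\rho(s)\cdot sy\qquad(y\in\{0,\eta,h\})$$
for some number $\rho(s)$. By the mean value theorem $\rho(s)$ is a value of $\sigma'$ on $[-sh,sh]$. Hence $(1-sh)/4\le\rho(s)\le1/4$.

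Put $s_0=\alpha$ and $s_l=\beta_l\,\rho(s_{l-1})\,s_{l-1}$. Then $0<s_l\le\lambda_l$ and
$$s_L\ge\lambda\prod_{l<L}(1-\lambda_lh)\ge\frac78\lambda=\frac74\Lambda .$$
Define $g_0(x)=s_0x^{(2)}+b(s_0)$ and
$$g_l=\beta_l\big(\sigma(g_{l-1})-\sigma(b(s_{l-1}))\big)+b(s_l)\qquad(1\le l<L).$$
By induction $g_l(x)=s_lx^{(2)}+b(s_l)$ on the three hyperplanes. Therefore
$$f^*=\frac{\Lambda}{s_L}\,\beta_L\big(\sigma(g_{L-1})-\sigma(b(s_{L-1}))\big)$$
has the required values. Since $\sigma(b(s_{L-1}))\le1/2$, the absolute values of its two output coefficients add up to at most $\frac47\cdot\frac32\beta_L\le\beta_L$. Giving all other neurons weight zero, we obtain $f^*\in\mathcal N_\theta$. $\square$

We now construct the example for Theorem 1. Put $J=128$ and let $N>J$ be an integer. Fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ which equals 1 on $[0,1/4]\times[0,1]^{d-1}$ and vanishes unless $-1/8<x^{(1)}<3/8$. Set
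$$m(x)=\frac\gamma N\,\chi(x)\sin^2(4\pi Nx^{(1)})+\frac\gamma J\,\chi\big(x-\tfrac12e_1\big)\sin^2(4\pi Jx^{(1)}).$$
For $M\ge1$, the Fourier transform of $\chi(x)\sin^2(4\pi Mx^{(1)})$ is a combination of three translates of that of $\chi$, by $0$ and $\pm8\pi Me_1$. Its first absolute moment is therefore at most $KM$. So we can fix $\gamma\in(0,1]$, depending only on $d$ and $C$, such that $m\in\mathcal F_C$ for all $N$. Clearly $\|m\|_\infty\le1$. Put
$$\Lambda=\gamma N,\qquad\eta=\frac1{N^2},\qquad h=\frac1{JN},\qquad t=\frac\gamma J=\Lambda h .$$

We abbreviate $(u,y,0,\dots,0)$ by $(u,y)$ and consider the abscissae
$$u_j=\frac j{8N}\quad(0\le j\le2N),\qquad v_j=\frac12+\frac j{8J}\quad(0\le j\le2J).$$
For each such abscissa $u$, the value $m_0(u)=m(u,y)$ does not depend on $y\in[0,1]$. It is zero for even $j$. For odd $j$ we have $m_0(u_j)=\Lambda\eta$ and $m_0(v_j)=\Lambda h$.

Let $U$ be uniform on $\{u_j\}$ with probability $1/2$, and uniform on $\{v_j\}$ otherwise. Let $H$ be uniform on $\{0,h\}$ and independent of $U$. Define
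$$\mu=\text{law of }(U,m_0(U)/\Lambda),\qquad\nu=\text{law of }(U,H),\qquad z=(v_0,h).$$
Then $m(z)=0$, and $z$ lies in the support of $\nu$ but not in that of $\mu$. The following lemma is the main step.

**Lemma 3** *Put $\kappa=t/(48J)$. Assume that every observation $(\bar X_i,Y_i)$ equals either $(z,t)$ or $(x,m(x))$ with $x$ in the support of $\mu$. Assume also that $(z,t)$ occurs among the first $\lceil n/2\rceil$ observations. Then every $f\in\mathcal L_n$ satisfies*
$$\|f-m\|_\mu>\frac\kappa N\qquad\text{or}\qquad\|f-m\|_\nu>\kappa .$$

**Proof.** Let $f$ minimize (4) over $\mathcal N_\theta$, and suppose that both inequalities fail. We have $\mathbf P\{U=u_j\}\ge1/(6N)$ and $\mathbf P\{U=v_j\}\ge1/(6J)$. Bounding $L_1$ norms by $L_2$ norms, we get
$$\sum_{j=0}^{2N}|f-m|\big(u_j,m_0(u_j)/\Lambda\big)\le6\kappa\le\frac\gamma4, \tag{7}$$
$$|f-m|(v_j,y)\le12J\kappa=\frac t4\qquad(0\le j\le2J,\ y\in\{0,h\}), \tag{8}$$
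$$\frac1N\sum_{j=0}^{2N}\big(|f-m|(u_j,0)+|f-m|(u_j,h)\big)\le12\kappa<\frac t4. \tag{9}$$

*Step 1: $\beta_L\ge\gamma$.* For $L\ge2$ this follows from admissibility. For $L=1$ the total variation of $u\mapsto f(u,0)$ is at most $\beta_1$. By (8) it is at least $2J\cdot t/2=\gamma$.

*Step 2: $\lambda<2\Lambda$.* All observations satisfy $\bar X_i^{(2)}\in\{0,\eta,h\}$ and $Y_i=\Lambda\bar X_i^{(2)}$. By Step 1, $\beta_L\ge\gamma=128\Lambda h$. If $\lambda\ge2\Lambda$, Lemma 2 shows that the minimum of (4) is zero. Then $f(z)=t$, which contradicts (8).

*Step 3: $f$ increases in the second coordinate.* Put
$$G(y)=\frac1N\sum_{j\text{ odd}}f(u_j,y),\qquad A=\frac1N\sum_{j\text{ odd}}\frac{f(u_{j-1},0)+f(u_{j+1},0)}2 .$$
By (7) we have $G(\eta)-A\ge3\gamma/(4N)$. Every twice continuously differentiable $g$ satisfies
$$\Big|g(u)-\frac{g(u-s)+g(u+s)}2\Big|\le\frac s2\int_{u-s}^{u+s}|g''(v)|\,dv .$$
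We apply this to $g=f(\cdot,0)$ with $s=1/(8N)$. Lemma 1 and Step 2 give
$$|G(0)-A|\le\frac1N\cdot\frac1{16N}\cdot2\lambda\le\frac\gamma{4N}.$$
Hence $G(\eta)-G(0)\ge\gamma/(2N)=\Lambda\eta/2$. So $G'(\xi)\ge\Lambda/2$ for some $\xi\in[0,\eta]\subset[0,h]$.

*Step 4: the increase continues up to height $h$.* Lemma 1 and Steps 1 and 2 give $|G''|\le32\Lambda^2/\gamma$. Thus on $[0,h]$
$$G'\ge\frac\Lambda2-\frac{32\Lambda^2h}\gamma=\frac\Lambda2-\frac{32\Lambda}J=\frac\Lambda4,$$
and therefore $G(h)-G(0)\ge t/4$. Since $m(u_j,h)=m(u_j,0)$, this contradicts (9). $\square$

**Proof of Theorem 1.** Let $N>J$, $0<\tau\le\min\{1/2,\delta\}$ and $w=\min\{1/2,N\delta\}$. Generate $(X,\bar X)$ by choosing one of three cases independently of $(U,H)$:

- with probability $\tau$, let $X=(v_1,h)$ and $\bar X=z$;
- with probability $(1-\tau)w$, let $X=(U,H)$ and $\bar X=(U,m_0(U)/\Lambda)$;
- with probability $(1-\tau)(1-w)$, let $X=\bar X=(U,m_0(U)/\Lambda)$.

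Put $Y=m(X)$ and take $n$ independent copies of $(X,\bar X,Y)$. Condition (1) holds because
$$\mathbf E\|X-\bar X\|_2\le\frac\tau{8J}+wh\le\delta .$$
Since $\mathbf P_X\ge\mu/4+w\nu/2$, every $f$ satisfies
$$\int|f-m|^2\,d\mathbf P_X\ge\frac14\|f-m\|_\mu^2+\frac w2\|f-m\|_\nu^2 . \tag{10}$$
The observed pair $(\bar X,Y)$ has the law
$$Q=(1-\tau)Q_0+\tau\Delta_{(z,t)},$$
where $Q_0$ is the image of $\mu$ under $x\mapsto(x,m(x))$. So the event $E$ that the assumptions of Lemma 3 hold has probability at least $1-e^{-n\tau/2}$.

*Part b).* Take $\tau=\delta/2$ and $N=\lceil2J\delta^{-1/3}\rceil$. Then $N\le3J\delta^{-1/3}$ and $w\ge\delta^{2/3}/2$. On $E$, Lemma 3 and (10) show that every $f\in\mathcal L_n$ has $L_2$ error at least
$$\min\Big\{\frac{\kappa^2}{4N^2},\frac{w\kappa^2}2\Big\}\ge\frac{\kappa^2}{36J^2}\,\delta^{2/3}.$$

*Part a).* Put $r_0=(\kappa/(18J))^2$. If $R_n(m_n,0)\ge r_0$, the assertion follows from monotonicity in $\delta$. Otherwise let $R_n(m_n,0)<r<r_0$ and take
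$$\tau=\frac1n,\qquad N=\Big\lfloor\frac\kappa{9\sqrt r}\Big\rfloor\ge\frac\kappa{18\sqrt r}>J .$$
We compare $Q$ with
$$P=\frac{Q+\tau\Delta_{(z,-t)}}{1+\tau}.$$
Under $P$ the responses $t$ and $-t$ are equally likely at $z$, so $P$ has regression function $m$. A sample from $P$ is therefore one of the error-free models in the definition of $R_n(m_n,0)$. Its design distribution is at least $\mu/3$, and the product measures satisfy $Q^n\le(1+1/n)^nP^n\le3P^n$. Consequently
$$\mathbf E_{Q^n}\|m_n-m\|_\mu^2\le3\,\mathbf E_{P^n}\|m_n-m\|_\mu^2\le9r .$$
Markov's inequality gives
$$Q^n\{\|m_n-m\|_\mu>\kappa/N\}\le\frac{9rN^2}{\kappa^2}\le\frac19 .$$
By Lemma 3,
$$Q^n\{\|m_n-m\|_\nu>\kappa\}\ge1-e^{-1/2}-\frac19>\frac14 .$$
Now (10) yields
$$R_n(m_n,\delta)\ge\frac{w\kappa^2}8\ge\frac{\kappa^2}8\min\Big\{\frac12,\frac{\kappa\delta}{18\sqrt r}\Big\}.$$
Letting $r$ decrease to $R_n(m_n,0)$ completes the proof. $\square$

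**Proof of Theorem 3.** In this proof the constants may also depend on $p$, and the symbols of the previous example receive new meanings. All design points lie on the first axis, and we identify $u$ with $ue_1$.

Let $n^{-1/2}\le s\le s_0$ and $h=s^{1-1/p}$. The constant $s_0\le(2p)^{-p}$ will be fixed in Step 3. Note that $2ps\le h\le1$. Put $x_j=js$ for $0\le j\le p$ and $x_{p+1}=h$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and $\psi(x)=0$ for $\|x\|_2\ge1$, and set
$$m(x)=\gamma s\,\psi\big((x-x_pe_1)/s\big).$$
The first absolute moment of the Fourier transform of $m$ does not depend on $s$. So $m\in\mathcal F_C$ for a constant $\gamma\in(0,1]$.

Let $\mu$ be uniform on $\{x_0,\dots,x_p\}$. Consider an error-free sample with design $(1-1/n)\mu+\Delta_h/n$, regression function $m$ and standard normal noise. Let $E$ be the event that the following holds in each of the two halves of the sample:

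- the point $h$ occurs exactly once, with a response in $[1,5/4]$;
- each of $x_0,\dots,x_p$ occurs, and the mean response at $x_j$ differs from $m(x_j)$ by at most $1/(8\sqrt n)$.

The probability that $h$ occurs exactly once in each half tends to $1/(4e)$. With probability tending to one, each other design point occurs at least $n/(4(p+1))$ times in each half. Given such a design, the mean responses are independent and normal, with variance 1 at $h$ and at most $4(p+1)/n$ elsewhere. Hence $\mathbf P(E)\ge q$ for large $n$, with a constant $q>0$ which does not depend on $s$. In Steps 1 to 3 we assume that $E$ occurs.

*Step 1: the cost of interpolation.* Let $y_j$ be the mean response at $x_j$ in the first half. For $j\le p$ we have $|y_j|\le2s$, so the divided differences satisfy
$$|y[x_0,\dots,x_j]|\le\frac{2^{j+1}s}{j!\,s^j}\le4h^{-j}.$$
By Newton's formula, the polynomial interpolating $y_0,\dots,y_p$ has absolute value at most $4(p+1)$ at $h$. Since $h-x_j\ge h/2$ for $j\le p$, we also get
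$$|y[x_0,\dots,x_{p+1}]|\le\big(\tfrac54+4(p+1)\big)(2/h)^{p+1}.$$

The derivative $\sigma^{(j)}$ is a polynomial of exact degree $j+1$ in $\sigma$, so $\sigma,\dots,\sigma^{(p+1)}$ are linearly independent. Choose $b_0,\dots,b_{p+1}$ such that the matrix $(\sigma^{(j)}(b_i)/j!)_{j,i}$ is invertible. By the mean value theorem for divided differences and continuity, there is $a_0\in(0,1]$ such that the matrices $(\sigma(\cdot+b_i)[\zeta_0,\dots,\zeta_j])_{j,i}$ have uniformly bounded inverses for all distinct $\zeta_0,\dots,\zeta_{p+1}\in[0,a_0]$.

For $0<a\le a_0/h$ take $\zeta_j=ax_j$. The divided differences of the $y_j$ at these nodes are at most $K(ah)^{-p-1}$ in absolute value. So there are $c_0,\dots,c_{p+1}$ with
$$\sum_{i=0}^{p+1}c_i\,\sigma(ax_j+b_i)=y_j\quad(0\le j\le p+1),\qquad\sum_{i=0}^{p+1}|c_i|\le K_5(ah)^{-p-1}. \tag{11}$$
Here $K_5$ depends only on $p$. We set $\beta_0=K_5a_0^{-p-1}$.

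*Step 2: the case $\beta(\alpha h)^{p+1}\ge K_5$.* For $a=\min\{\alpha,a_0/h\}$ the network in (11) belongs to $\mathcal N_{p+2,\alpha,\beta}$. So the least squares candidate with $k=p+2$ takes the value $y_j$ at each $x_j$. Let $n_j'$ and $y_j'$ be the counts and mean responses in the second half. Up to a term not depending on $f$, the sum of squares on that half is
$$\sum_{j=0}^{p+1}n_j'\,(f(x_j)-y_j')^2 .$$
For the candidate with $k=p+2$ this is at most $n/(16n)+1/16=1/8$. The same bound then holds for $m_n$. Since $y_{p+1}'\ge1$, we obtain $m_n(h)\ge1/2$.

*Step 3: the case $\beta(\alpha h)^{p+1}<K_5$.* The restriction $g$ of $m_n$ to the axis satisfies $|g^{(p+1)}|\le K_6h^{-p-1}$, where $K_6=K_5\|\sigma^{(p+1)}\|_\infty$. Put
$$\vartheta=\frac1p\min\Big\{\frac12,\frac\gamma{4K_6}\Big\},\qquad s_0=\Big(\frac\vartheta{p+1}\Big)^p,\qquad\kappa_1=\frac{\gamma}{2^{p+1}\sqrt{p+1}} .$$
Then $\vartheta h\ge(p+1)s$.

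Suppose that $\|m_n-m\|_\mu\le\kappa_1s$. Then $|g(x_j)-m(x_j)|\le2^{-p-1}\gamma s$ for $j\le p$. The $p$-th forward difference of $m$ at $0$ with step $s$ equals $\gamma s$, so that of $g$ is at least $\gamma s/2$. Hence for some $\xi\in[0,ps]$
$$g^{(p)}(\xi)\ge\frac\gamma2s^{1-p}=\frac\gamma2h^{-p}.$$
By the bound on $g^{(p+1)}$, we have $g^{(p)}\ge\gamma h^{-p}/4$ on $[0,p\vartheta h]$. The $p$-th forward difference of $g$ at $0$ with step $\vartheta h$ is therefore at least $\gamma\vartheta^p/4$. Thus $|g(j\vartheta h)|\ge2^{-p-2}\gamma\vartheta^p$ for some $j\in\{0,\dots,p\}$.

*Step 4: the measurement errors.* Let $\nu$ be uniform on $\{0,\vartheta h,\dots,p\vartheta h,h\}$. The function $m$ vanishes on this set. By Steps 2 and 3 there is a constant $\kappa_2>0$ such that on $E$
$$\|m_n-m\|_\mu>\kappa_1s\qquad\text{or}\qquad\|m_n-m\|_\nu\ge\kappa_2 . \tag{12}$$

Put $r=R_n^G(m_n,0)+1/n$ and $s=2\sqrt r/(\kappa_1\sqrt q)$, so that $s\ge n^{-1/2}$. If $s>s_0$, then $R_n^G(m_n,0)$ exceeds a positive constant for large $n$, and we are done. Otherwise, by Markov's inequality, the first alternative in (12) has probability at most $2r/(\kappa_1s)^2=q/2$. Hence
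$$\mathbf E\|m_n-m\|_\nu^2\ge q\kappa_2^2/2 .$$

Finally let $\bar X$ have the law $(1-1/n)\mu+\Delta_h/n$ and put $w=\min\{1,\delta/h\}$. If $\bar X=0$, draw $X$ from $\nu$ with probability $w$. In all other cases let $X=\bar X$. Put $Y=m(X)+\epsilon$ with standard normal $\epsilon$ independent of $(X,\bar X)$.

Then $\mathbf E\|X-\bar X\|_2\le wh\le\delta$ and $\mathbf P_X\ge w\nu/(2(p+1))$. Since $m(X)=m(\bar X)$, the observed data have exactly the law of the error-free sample above. Therefore
$$R_n^G(m_n,\delta)\ge\frac{q\kappa_2^2}{4(p+1)}\min\{1,\delta/h\}.$$
As $h$ is a constant multiple of $r^{1/2-1/(2p)}$, this is the assertion. $\square$

## A Proof of Theorem 2

We combine the approximation argument of Barron (1993) with the Lipschitz argument of Kohler and Mehnert (2009).

Put $D=\sqrt d$ and write $\tilde F=|\tilde F|e^{i\varphi}$ for the Fourier transform of $m$. The inversion formula gives
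$$m(x)=m(0)+\int\psi_\omega\Big(\frac{\omega^Tx}{\|\omega\|_2}\Big)\Gamma(d\omega),\qquad\psi_\omega(u)=\frac{\cos(\|\omega\|_2u+\varphi(\omega))-\cos\varphi(\omega)}{\|\omega\|_2},$$
where $\Gamma(d\omega)=(2\pi)^{-d/2}\|\omega\|_2|\tilde F(\omega)|\,d\omega$ has mass at most $C$. We have $\psi_\omega(0)=0$, $|\psi_\omega'|\le1$ and, for $|u|\le D$,
$$\psi_\omega(u)=\psi_\omega(-D)+\int_{-D}^D\psi_\omega'(v)\,I_{\{u\ge v\}}\,dv .$$
So on $[0,1]^d$ the function $m$ is a constant of absolute value at most $1+CD$, plus a signed mixture of indicators of half-spaces of total variation at most $2CD$.

Replace $I_{\{u\ge v\}}$ by $\sigma(\alpha(u-v))$. Since $\int|I_{\{v\ge0\}}-\sigma(\alpha v)|\,dv\le2/\alpha$, this changes the function by at most $2C/\alpha$ on the cube. Next draw $n$ neurons independently from the normalized absolute value of the mixing measure, and average them with the corresponding signs and scale. This gives a random element of $\mathcal N_{n,\alpha,\beta}$ whose mean is the smoothed function and whose pointwise variance is at most $(2CD)^2/n$. Thus
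$$\inf_{f\in\mathcal N_{n,\alpha,\beta}}\int|f-m|^2\,d\mathbf P_X\le\frac{4C^2}{\alpha^2}+\frac{4C^2d}n . \tag{13}$$

Let $S(f)=\mathbf E|f(X)-Y|^2$. Let $S_n(f)$ and $\bar S_n(f)$ be its empirical versions based on the $X_i$ and on the $\bar X_i$, respectively. Since $m_{n,\alpha}$ minimizes $\bar S_n$, its $L_2$ error exceeds the infimum in (13) by at most
$$2\sup_f|S(f)-S_n(f)|+2\sup_f|S_n(f)-\bar S_n(f)|, \tag{14}$$
where $f$ ranges over $\mathcal N_{n,\alpha,\beta}$. These functions are bounded by $\beta$ and Lipschitz continuous with constant $\alpha\beta/4$. So by (1) the second term in (14) has expectation at most $K\alpha\delta$.

For the first term we use the following bound for Vapnik–Chervonenkis classes (cf. Chapters 3 and 4 in Devroye and Lugosi (2001)). For independent uniform signs $\xi_i$ and any points $x_i\in\mathbb R^d$,
$$\mathbf E\sup_{B\text{ half-space}}\Big|\frac1n\sum_{i=1}^n\xi_iI_B(x_i)\Big|\le Kn^{-1/2}.$$
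Because $\sigma(a^Tx+b)=\int I_{\{a^Tx+b\ge v\}}\sigma'(v)\,dv$, each $f\in\mathcal N_{n,\alpha,\beta}$ is on the cube a signed mixture of such indicators of total variation at most $\beta$. The squared loss is Lipschitz continuous on $[-\beta,\beta]$ with constant $2(1+\beta)$. Symmetrization and the contraction inequality (Theorem 4.12 in Ledoux and Talagrand (1991)) therefore bound the expectation of the first term in (14) by $Kn^{-1/2}$.

Finally, the $L_2$ error never exceeds $(1+\beta)^2$, so $\alpha\delta$ may be replaced by $\min\{1,\alpha\delta\}$. $\square$
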